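# A Dichotomy for Approximating Zero Points of Isotropic Elliptic Operators in $W^{1,1}$

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Dirichlet problem for $-\operatorname{div}\partial F(\nabla u)\ni f$ in $W^{1,1}(\Omega)$. Here $\Omega\subset\mathbb R^N$ is bounded and open, $N\ge2$, and $F(\xi)=\phi(|\xi|)$ is convex, nonnegative, of linear growth, and zero only at the origin. A scheme whose iterates are Borel functions of the data can converge to a solution for all solvable data if and only if, for some constant $C$, every interval $[a,b]$ on which $\phi$ is affine satisfies $b\le C(1+a)$. In that case a projection scheme with errors, which uses exact optimal values of auxiliary convex problems, converges strongly. For strictly convex $\phi$, inexact resolvents suffice. When the condition fails, the solvable data do not form a Borel set, and every such scheme fails on some solvable datum, even in the sense of distributions. For the 1-Laplacian this happens with affine boundary values and compactly supported right-hand sides that are Hölder continuous of every order below one.

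**Keywords** maximal monotone operator; projection scheme; linear growth; 1-Laplacian; analytic set.

**MR(2020) Subject Classification** 47H05; 47J25; 35J92; 03E15

## 1. Introduction and preliminaries

Strongly convergent projection schemes for zero points of maximal monotone operators were developed in Hilbert spaces [2], and then in uniformly convex [1,3] and reflexive [4] Banach spaces. The reason given by Wei and Zhou [1] for leaving Hilbert space is that elliptic boundary value problems are posed in $W^{1,p}(\Omega)$. For $1<p<\infty$ this aim has been reached. The space $W_0^{1,p}(\Omega)$ is uniformly convex and uniformly smooth, so the scheme of [3] converges strongly for every maximal monotone operator with a zero point, however degenerate the operator is.

The equations of minimal surfaces, total variation and perfect plasticity belong to the remaining exponent $p=1$. There resolvents exist in general only approximately [5], and Sobolev solutions need not exist; see [6,7] for solvability results. We ask the question of [1] at this exponent: when a solution does exist, can a scheme find it?

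We answer it in every dimension $N\ge2$, for all isotropic operators satisfying (1.1) below and all schemes that depend measurably on the data (Theorem 2.4). The answer depends only on the lengths of the intervals on which the integrand is affine. It is positive for the prescribed mean curvature operator. It is negative for the 1-Laplacian and for the Huber integrand, which is also that of antiplane Hencky plasticity. In the negative results the operator, the domain and the boundary values are fixed, and only the right-hand side varies. For the 1-Laplacian the right-hand side may be taken Hölder continuous (Theorem 2.5).

The closest earlier result known to us is due to Kaufman [8]: every nonreflexive space has an equivalent norm whose norm-attaining functionals form a non-Borel set. See also Kurka [9]. The idea of coding trees into an attainment problem comes from that line of work. There the norm is built for the purpose, whereas here the coding must be done inside a given differential equation. As a by-product we obtain Kaufman's conclusion for the usual norm of $W^{1,1}_0(\Omega)$ (Corollary 2.1). Limits on computing fixed points in uniformly convex spaces were studied by Neumann [10]. Nonuniqueness in least gradient problems caused by low regularity of the coefficients appears in [11]. Our passage from weak to strong convergence follows an idea of Visintin [12].

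Let $\Omega\subset\mathbb R^N$, $N\ge2$, be nonempty, bounded and open, with points $z=(z_1,z')$. Let $E=W^{1,1}_0(\Omega)$ with norm $\|v\|=\int_\Omega|\nabla v|$. Let $F(\xi)=\phi(|\xi|)$, where

$$\phi:[0,\infty)\to[0,\infty)\text{ is convex},\quad \phi(0)=0<\phi(r)\ \ (r>0),\quad \lim_{r\to\infty}\phi(r)/r=1. \tag{1.1}$$

Given data $(f,g)\in E^*\times W^{1,1}(\Omega)$, a *solution* is a function $u\in g+E$ for which some $\sigma\in L^\infty(\Omega;\mathbb R^N)$ satisfies

$$-\operatorname{div}\sigma=f,\qquad \sigma\in\partial F(\nabla u)\ \text{ a.e.} \tag{1.2}$$

We write $Z$ for the set of solutions, and call the data *solvable* if $Z\ne\emptyset$. Put

$$\mathcal E(u)=\int_\Omega F(\nabla u)-\langle u-g,f\rangle,\qquad u\in g+E,$$

and let $A\subset E\times E^*$ be the subdifferential of $v\mapsto\mathcal E(g+v)$. This operator is maximal monotone, in the sense that it has no proper monotone extension.

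**Lemma 1.1** [13] *The solutions are exactly the minimizers of $\mathcal E$, that is, $Z=g+A^{-1}0$.*

**Definition 1.1** *The function $\phi$ satisfies condition* (B) *if there is $C\ge1$ such that $b\le C(1+a)$ whenever $\phi$ is affine on $[a,b]$.*

For $0\le\lambda\le1$, let $S(\lambda)$ be the set of minimizers of $\phi(r)-\lambda r$ on $[0,\infty)$. For $\lambda<1$ it is a nonempty compact interval, and we put $\beta(\lambda)=\max S(\lambda)$. We put $\beta(1)=\infty$. The next lemma is immediate from (1.1).

**Lemma 1.2** *We have $\beta(0)=0$, and $\phi$ is affine on each $S(\lambda)$. Also $r\in S(\phi_+'(r))$, and $\phi'_+(r)\ge\lambda$ for $r\ge\beta(\lambda)$. The function $F$ is 1-Lipschitz, and*

$$\sigma\in\partial F(\xi)\iff |\sigma|\le1,\quad \sigma\cdot\xi=|\sigma||\xi|,\quad |\xi|\in S(|\sigma|).$$

Let $D(\xi,\sigma)=F(\xi)+F^*(\sigma)-\sigma\cdot\xi$, where $F^*$ is the convex conjugate. Then $D\ge0$, with equality exactly when $\sigma\in\partial F(\xi)$. Since $D$ depends only on $|\xi|$, $|\sigma|$ and $\sigma\cdot\xi$, we use the same notation in $\mathbb R^2$. If $f=-\operatorname{div}\sigma$ and $F^*(\sigma)$ is integrable, then

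$$\mathcal E(u)=\int_\Omega D(\nabla u,\sigma)+\text{const},\qquad u\in g+E. \tag{1.3}$$

**Lemma 1.3** *Let $K:\mathbb R^N\to\mathbb R$ be strictly convex, and let $\xi_n,\xi,\sigma$ be measurable fields with $\sigma\in\partial K(\xi)$ a.e. If*

$$\int_\Omega[K(\xi_n)-K(\xi)-\sigma\cdot(\xi_n-\xi)]\to0,$$

*then $\xi_n\to\xi$ in measure.*

**Proof** Every subsequence has a further subsequence along which the integrand tends to zero a.e. At a fixed point, the integrand is a convex function of $\xi_n$ that vanishes at $\xi$ and is positive elsewhere. It is therefore bounded away from zero outside each ball around $\xi$. So $\xi_n\to\xi$ a.e. along that subsequence. □

We give $E^*$ the $\sigma$-algebra generated by the maps $f\mapsto\langle v,f\rangle$, $v\in E$, which is its weak* Borel $\sigma$-algebra. Separable Banach spaces carry their Borel $\sigma$-algebras.

**Definition 1.2** *A measurable scheme is a sequence of Borel maps $u_n:E^*\times W^{1,1}(\Omega)\to L^1(\Omega)$.*

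There is no restriction on the work done in one step. Since pointwise limits of Borel maps are Borel, a step may itself contain nested limiting processes.

**Lemma 1.4** *Let the data $(f,g)$ and functions $u_n\in L^1(\Omega)$ depend measurably on a parameter. There is a measurable set $\mathcal C$ of parameters on which the data are solvable, and which contains every parameter for which $u_n$ converges in distributions to a solution.*

**Proof** Choose $\psi_j\in C_c^\infty(\Omega)$ separating the points of $L^1(\Omega)$, and put $\iota u=(\int u\psi_j)_j\in\mathbb R^{\mathbb N}$. By the Lusin–Souslin theorem [14, Theorem 15.1], the restriction of $\iota$ to $W^{1,1}(\Omega)$ has Borel range and Borel inverse. Hence $u=\iota^{-1}(\lim_n\iota u_n)$ is a measurable $W^{1,1}$-valued map, defined on a measurable set of parameters.

Let $\{v_j\}$ be dense in $E$. Take for $\mathcal C$ the set where $u$ is defined, $u-g\in E$, and $\mathcal E(u)\le\mathcal E(g+v_j)$ for all $j$. □

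Let $\mathbb S$ be the set of finite sequences of positive integers. We write $|s|$ for the length of $s$, and $si$ for $s$ followed by $i$. For an infinite sequence $\alpha$, we write $\alpha|k$ for its first $k$ terms.

**Definition 1.3** *A tree is a nonempty set $T\subset\mathbb S$ closed under initial segments. A branch of $T$ is an infinite sequence $\alpha$ with $\alpha|k\in T$ for all $k$. The trees form a compact subspace $\mathrm{Tr}$ of $\{0,1\}^{\mathbb S}$.*

**Lemma 1.5** [14, Theorem 27.1] *The trees that have a branch form a complete analytic subset of $\mathrm{Tr}$. In particular, this subset is not Borel.*

## 2. Main results

Throughout this section $\Omega$ is as above and $\phi$ satisfies (1.1). The role of the Lyapunov functional is played by the area $G$, and concentration of gradients is measured by $\Psi_k$:

$$G(v)=\int_\Omega\sqrt{1+|\nabla v|^2},\qquad \Psi_k(v)=\int_\Omega(|\nabla v|-k)_+ .$$

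The Gâteaux derivative of $G$ is $Bv=-\operatorname{div}\big(\nabla v/\sqrt{1+|\nabla v|^2}\big)\in E^*$. Let $e_n>0$ be error tolerances with $e_n\to0$. When (B) holds with constant $C$, consider the projection scheme

$$\begin{cases}
H_n=\{v\in g+E:\ \mathcal E(v)<\inf\mathcal E+e_n\},\\
\mu_k=\sup_{m}\inf_{H_m}\Psi_k,\qquad k=0,1,2,\dots,\\
W_n=\{v\in g+E:\ \Psi_{C(1+k)}(v)<C\mu_k+e_n,\ 0\le k\le n\},\\
u_n\in H_n\cap W_n,\qquad G(u_n)<\inf_{H_n\cap W_n}G+e_n.
\end{cases}\tag{2.1}$$

**Lemma 2.1** *Suppose* (B) *holds and $Z\neq\emptyset$. Then $\mu_k\to0$ and $Z\subset H_n\cap W_n$ for all $n$. In particular, scheme* (2.1) *is well defined.*

**Proof** Let $p\in Z$, with field $\sigma$ as in (1.2). Then $p\in H_n$ for all $n$, so $0\le\mu_k\le\Psi_k(p)\to0$.

Fix $k$, and choose $v_m\in H_m$ with $\Psi_k(v_m)\le\mu_k+e_m$. By (1.3), $\int D(\nabla v_m,\sigma)\to0$. Pass to a subsequence along which the integrand tends to zero a.e., and put $h=\liminf_m|\nabla v_m|$.

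At almost every point where $h<\infty$, the sequence $\nabla v_m$ has a cluster point $\xi$ with $|\xi|=h$ and $D(\xi,\sigma)=0$. By Lemma 1.2, both $h$ and $|\nabla p|$ then lie in $S(|\sigma|)$. Condition (B) gives $|\nabla p|\le C(1+h)$ a.e. By Fatou's lemma,

$$\Psi_{C(1+k)}(p)\le C\int_\Omega(h-k)_+\le C\mu_k .$$

Hence $p\in W_n$. □

**Remark 2.1** The sets $H_n$ and $W_n$ are open in $g+E$. So every infimum in (2.1) can be taken along a sequence $g+v_j$, with $\{v_j\}$ fixed and dense in $E$. Let $u_n$ be the first admissible term, and put $u_n=g$ if the step is undefined. Then (2.1) is a measurable scheme.

**Theorem 2.1** *Suppose* (B) *holds and $Z\ne\emptyset$. Then $G$ has a unique minimizer $p$ on $Z$, and every sequence generated by* (2.1) *converges to $p$ strongly in $W^{1,1}(\Omega)$.*

**Proof** Step 1. $\{u_n\}$ is relatively weakly compact.

For every $k$ we have $\limsup_n\Psi_{C(1+k)}(u_n)\le C\mu_k$. Since $\mu_k\to0$, the gradients $\nabla u_n$ are bounded in $L^1$ and uniformly integrable. The gradient maps $E$ isometrically onto a closed subspace of $L^1$, so the Dunford–Pettis theorem applies.

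Step 2. $u_n\rightharpoonup p$ and $G(u_n)\to G(p)$.

We have $\mathcal E(u_n)\to\inf\mathcal E$, and Lemma 2.1 gives $\limsup G(u_n)\le\inf_ZG$. Both functionals are weakly lower semicontinuous. So every weak cluster point of $\{u_n\}$ belongs to $Z$ and minimizes $G$ there. Since $G$ is strictly convex on $g+E$, there is only one such point.

Step 3. $u_n\to p$.

By Step 2, $G(u_n)-G(p)-\langle u_n-p,Bp\rangle\to0$. Lemma 1.3 gives $\nabla u_n\to\nabla p$ in measure. Uniform integrability then gives convergence in $L^1$. □

**Remark 2.2** Scheme (2.1) uses the exact numbers $\inf\mathcal E$ and $\mu_k$. For strictly convex $\phi$ they are not needed, and it is enough to compute inexact resolvents:

$$Bu_n+r_nA(u_n-g)\ni e_n^*,\qquad \|e_n^*\|\le e_n,\qquad 0<r_n\to\infty. \tag{2.2}$$

If $Z\ne\emptyset$, the continuous convex functional $G+r_n\mathcal E$ is bounded below. So such pairs $(u_n,e_n^*)$ exist by Ekeland's variational principle [13].

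**Theorem 2.2** *If $\phi$ is strictly convex and $p$ is a solution, then every sequence satisfying* (2.2) *converges to $p$ strongly in $W^{1,1}(\Omega)$.*

**Proof** The subgradient inequality and the bound $\|u_n-p\|\le G(u_n)+G(p)$ give

$$(1-e_n)G(u_n)+r_n\big(\mathcal E(u_n)-\mathcal E(p)\big)\le(1+e_n)G(p).$$

Thus $\mathcal E(u_n)\to\mathcal E(p)$ and $\limsup G(u_n)\le G(p)$. The function $F$ is strictly convex, so (1.3) and Lemma 1.3 give $\nabla u_n\to\nabla p$ in measure. By the lemmas of Fatou and Scheffé, $\sqrt{1+|\nabla u_n|^2}$ converges in $L^1$. The gradients are therefore uniformly integrable, and so they converge in $L^1$. □

We now prepare the converse. From here on the boundary datum is $g(z)=z_1$. The change of variables $\tilde u(z)=\delta^{-1}(u(z^0+\delta z)-z^0_1)$ preserves the values of gradients and the form of $g$. So we may assume that $\Omega$ contains the closed ball of radius $15$ about the origin.

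The constructions take place in the $(x,y)$-plane. Put

$$Q=[-1,1]\times[-2,2],\qquad \mathbf e=(1,0),\qquad \kappa(r)=\max\{-1,\min\{r,1\}\}.$$

With $\pi(z)=(z_1,|z'|-3)$, a planar function $U$ lifts to $U\circ\pi$, and a planar field $\Sigma$ lifts to

$$\sigma(z)=\big(\Sigma_1(\pi z),\ \Sigma_2(\pi z)\,z'/|z'|\big).$$

The set $\pi^{-1}(Q)$ is a compact subset of $\Omega$. Integrals of lifted functions over it are integrals over $Q$ with a weight proportional to $(y+3)^{N-2}$. To *reflect* a function or field given for $y>0$ means to put $U(x,-y)=U(x,y)$ and $\Sigma(x,-y)=(\Sigma_1,-\Sigma_2)(x,y)$.

Fix a bijection $n:\mathbb S\to\{0,1,2,\dots\}$ in which each sequence comes after its proper initial segments, so that $n(s)\ge|s|$. Put $\varepsilon_s=2^{-n(s)}$. Then $\sum_{s\ne\emptyset}\varepsilon_s=1$.

Choose open intervals $I_s=(c_s-\ell_s,c_s+\ell_s)$ with $I_\emptyset=(-1,1)$ and $0<\ell_s\le2^{-n(s)^2}$. For each $s$ we require that the concentric doubled intervals $2I_{si}$, $i\ge1$, be pairwise disjoint subsets of $I_s$, and that $c_{si}$ converge as $i\to\infty$. Finally put

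$$\Delta_k=(2^{-k-1},2^{-k}),\qquad R_s=I_s\times\Delta_{|s|}.$$

In the next lemma the level curves of a solution are confined to the rectangles $R_s$, and this forces some of them to follow a branch.

**Lemma 2.2** *Let $T$ be a tree. Let $\Sigma$ be a measurable planar field with $|\Sigma|\le1$ and $\Sigma=\phi_+'(1)\mathbf e$ outside $Q$. Assume the following.*

(i) *There is $M$ such that, for every infinite sequence $\alpha$, some $U_\alpha\in W^{1,1}_{\rm loc}(\mathbb R^2)$ equals $x$ outside $Q$ and satisfies*

$$\int_QD(\nabla U_\alpha,\Sigma)\le M\sum_{k:\ \alpha|k\notin T}\varepsilon_{\alpha|k}.$$

(ii) *$\beta(|\Sigma|)=0$ a.e. in $\big((-1,1)\times(0,1)\big)\setminus\bigcup_sR_s$.*

(iii) *If $s\notin T$, then $\int_{I_s}\beta(|\Sigma(x,y)|)\,dx\le\sum_i\varepsilon_{si}$ for all $y$ in some open subinterval of $\Delta_{|s|}$.*

*Let $\sigma$ be the lift of $\Sigma$, and let $f=-\operatorname{div}\sigma$. Then $(f,z_1)$ is solvable if and only if $T$ has a branch.*

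**Proof** Step 1. A function $u\in g+E$ is a solution if and only if $\sigma\in\partial F(\nabla u)$ a.e.

Each $U_\alpha\circ\pi$ lies in $g+E$, and $D(\nabla U_\alpha,\Sigma)=0$ outside $Q$. By (i), $F^*(\sigma)$ is integrable, so (1.3) applies. The bound in (i) tends to zero as the first term of $\alpha$ tends to infinity. Hence the infimum of $\int_\Omega D(\nabla u,\sigma)$ over $g+E$ is zero, which proves the claim.

In particular, a branch $\alpha$ gives the solution $U_\alpha\circ\pi$.

Step 2. Every solution defines a flow on $\mathbb S$.

Let $u$ be a solution, extended by $z_1$ outside $\Omega$. On $\{|z_1|>1\}$ its gradient is parallel to the $z_1$-axis, by Step 1 and Lemma 1.2. Since $u-z_1$ has bounded support, $u=z_1$ there.

For $y>-3$, let $U(x,y)$ be the mean of $u(x,\cdot)$ over the sphere $|z'|=y+3$. Then $U\in W^{1,1}_{\rm loc}$ and $U=x$ for $|x|>1$. By Step 1 and Lemma 1.2,

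$$|\nabla U|\le\beta(|\Sigma|)\quad\text{a.e. in }Q.$$

For $s\ne\emptyset$, the two rectangles forming $(2I_s\setminus\overline{I_s})\times(0,2^{-|s|})$ meet no $R_t$. By (ii), $U$ is constant on each of them. Since $U$ is absolutely continuous on almost every horizontal line, the number

$$m_s=\int_{I_s}\partial_xU(x,y)\,dx$$

is the same for almost all $y\in(0,2^{-|s|})$. This also holds for $s=\emptyset$, with $m_\emptyset=2$.

For almost every $y\in(0,2^{-|s|-1})$, (ii) shows that $\partial_xU$ vanishes a.e. on $I_s\setminus\bigcup_iI_{si}$. Together with (iii), this gives

$$m_s=\sum_im_{si}\quad(s\in\mathbb S),\qquad |m_s|\le\sum_i\varepsilon_{si}\quad(s\notin T). \tag{2.3}$$

Step 3. The flow yields a branch.

Let $\eta_s$ be the sum of $\varepsilon_t$ over all proper extensions $t$ of $s$. Then $\eta_s=\sum_i(\varepsilon_{si}+\eta_{si})$. If $|m_s|>\eta_s$, then (2.3) shows that $s\in T$ and that $|m_{si}|>\eta_{si}$ for some $i$. Since $m_\emptyset=2>1=\eta_\emptyset$, induction produces a branch of $T$. □

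We shall use the following standard fact. Suppose a locally bounded planar function is locally Lipschitz outside a closed countable set and has locally integrable gradient. Then it belongs to $W^{1,1}_{\rm loc}$, because almost every line parallel to an axis misses that set.

**Theorem 2.3** *Suppose* (B) *fails. There is a norm-continuous map $T\mapsto f_T$ from $\mathrm{Tr}$ into $E^*$ such that $(f_T,z_1)$ is solvable if and only if $T$ has a branch. All $f_T$ are supported in one compact subset of $\Omega$.*

**Proof** Step 1. A channel for each $t=si$.

Let $k=|s|$ and $\beta_t=\beta(1-\varepsilon_t)$. Let $L$ be the affine function with $L(2^{-k})=c_s$ and $L(2^{-k-1})=c_t$. Then $|L'|\le2^{k+1}\ell_s\le2$. Put $d_j=2^{-k-2-j}$ for $j\ge0$.

Since (B) fails, there are arbitrarily large $\tau$ such that $\phi$ is affine on $[\varepsilon_t\tau,30\tau]$. Choose such numbers $\tau_0,\tau_1,\dots$ successively, so large that

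$$\tau_0>2\beta_t/\varepsilon_t,\qquad \tau_j^{-1}\le\ell_td_{j+2}\quad(j\ge0),$$

$$\tau_j\ge3\tau_{j-1},\qquad \tau_{j-1}^{-1}\exp(-3\tau_jd_{j+1})\le\tau_j^{-1}\quad(j\ge1).$$

For $y\in\Delta_k$, let $d=\operatorname{dist}(y,\partial\Delta_k)$. Call the set where $d_{j+1}<d\le d_j$ the *$j$-th zone*. Define $w(y)=\tau_0^{-1}$ in zone $0$, and

$$w(y)=\max\big\{\tau_j^{-1},\ \tau_{j-1}^{-1}\exp(-3\tau_j(d_j-d))\big\}\quad\text{in zone }j\ge1.$$

Then $w$ is locally Lipschitz on $\Delta_k$, is nondecreasing as a function of $d$, and satisfies $w\le\ell_td$. On $\mathbb R\times\Delta_k$ put

$$\theta=\frac{x-L(y)}{w(y)},\qquad K_t=\{1<|\theta|<2\}.$$

Since $w\le\ell_td$, the set $\{|\theta|<2\}$ lies in the open triangle with apex $(c_s,2^{-k})$ and base $I_t\times\{2^{-k-1}\}$. This triangle is contained in $R_s$, and the triangles belonging to different $t$ are disjoint.

We have $\nabla\theta=w^{-1}(1,-L'-\theta w')$. At almost every point of zone $j$, either $w^{-1}=\tau_j$ and $w'=0$, or $w^{-1}\le\tau_j$ and $|w'|/w=3\tau_j$. In both cases

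$$\tau_j\le|\nabla\theta|\le9\tau_j\quad\text{on the part of }K_t\text{ in zone }j. \tag{2.4}$$

In zone $0$, $|\nabla\theta|$ equals a constant $q_t\in[\tau_0,3\tau_0]$. Since $\tau_1\ge3\tau_0$, we have $|\nabla\theta|\ge q_t$ a.e. on $K_t$. Moreover,

$$\int_{K_t}|\nabla\theta|\le\int_{\Delta_k}(6+4|w'|)\,dy\le5\cdot2^{-k}. \tag{2.5}$$

On $\mathbb R\times\Delta_k$ define a ridge and a step by

$$V_t=\min\{1,(2-|\theta|)_+\},\qquad P_t=\kappa(2\theta+3).$$

Extended by zero, $V_t$ is locally Lipschitz except at two points. So $V_t\in W^{1,1}(\mathbb R^2)$ by (2.5). We have $\nabla P_t=2\nabla V_t$ on $\{-2<\theta<-1\}$, and $\nabla P_t=0$ a.e. elsewhere. Put $\nu_t=\nabla V_t/|\nabla V_t|$ on $K_t$. None of these objects depends on $T$.

Step 2. The field $\Sigma_T$.

We define a height $h_t$, and the field on $K_t$, as follows.

- If $t\in T$, put $h_t=\varepsilon_t$, and $\Sigma_T=\phi'(\tau_j)\nu_t$ in zone $j$.
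- If $t\notin T$, put $h_t=\beta_t/q_t$. Put $\Sigma_T=(1-\varepsilon_t)\nu_t$ in zone $0$, and $\Sigma_T=\phi_+'(h_t|\nabla V_t|)\nu_t$ in the other zones.

In both cases Lemma 1.2, (2.4) and the choice of $\tau_0$ give

$$0\le h_t\le\varepsilon_t,\qquad \Sigma_T\in\partial F(h_t\nabla V_t),\qquad 1-\varepsilon_t\le|\Sigma_T|\le1\quad\text{a.e. on }K_t. \tag{2.6}$$

If $t\in T$, then in zone $j$ the number $(h_t+2)|\nabla V_t|$ also lies in $[\varepsilon_t\tau_j,30\tau_j]$. Hence

$$\Sigma_T\in\partial F\big((h_t+2)\nabla V_t\big)\quad\text{a.e. on }K_t,\qquad t\in T. \tag{2.7}$$

Put $\Sigma_T=0$ on the rest of $(-1,1)\times(0,1)$. On $(-1,1)\times(1,2)$ let $P=\kappa(x/(y-1))$, and put $\Sigma_T=\phi_+'(|\nabla P|)\nabla P/|\nabla P|$, with value $0$ where $\nabla P=0$. Reflect, and put $\Sigma_T=\phi'_+(1)\mathbf e$ outside $Q$. Let $f_T$ be minus the divergence of the lift. It is supported in $\pi^{-1}(Q)$.

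Two fields $\Sigma_T$ and $\Sigma_{T'}$ differ only on the sets $K_t$ with $t\in T\triangle T'$ and on their mirror images. By (2.6),

$$\|f_T-f_{T'}\|\le\sup_{t\in T\triangle T'}\varepsilon_t. \tag{2.8}$$

So $T\mapsto f_T$ is norm-continuous.

Step 3. The hypotheses of Lemma 2.2 hold.

Hypothesis (ii) holds because $\beta(0)=0$.

If $s\notin T$, then no $si$ belongs to $T$. Zone $0$ is the same for all $t=si$. At a height in that zone, the section of $K_t$ has length $2/\tau_0$, where $\tau_0$ is the number chosen for $t$. It therefore contributes $2\beta_t/\tau_0\le\varepsilon_t$ to the integral in (iii). The rest of $I_s$ contributes nothing, so (iii) holds.

Given $\alpha$, let $U_\alpha=P$ on $(-1,1)\times(1,2)$, and

$$U_\alpha=P_{\alpha|(k+1)}+\sum_{|t|=k+1}h_tV_t\quad\text{on }(-1,1)\times\Delta_k,\qquad k\ge0.$$

Reflect, and put $U_\alpha=x$ outside $Q$. The series of all the ridges $h_tV_t$ converges in $W^{1,1}$, by (2.5) and (2.6). The remaining part of $U_\alpha$ is locally Lipschitz except at the points $(c_{\alpha|k},\pm2^{-k})$ and their limit. Its gradient is integrable on $Q$, by (2.5) and the integrability of $\nabla P$. Hence $U_\alpha\in W^{1,1}_{\rm loc}$.

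By (2.6) and (2.7), $D(\nabla U_\alpha,\Sigma_T)$ vanishes a.e., except on the sets $K_t$ with $t=\alpha|k\notin T$ and on their mirror images. On such a set, (2.6) and the 1-Lipschitz property of $F$ give

$$D(\nabla U_\alpha,\Sigma_T)\le2(1-|\Sigma_T|)|\nabla V_t|\le2\varepsilon_t|\nabla V_t|.$$

By (2.5), hypothesis (i) holds with $M=20$. Lemma 2.2 now gives the theorem. □

**Theorem 2.4** *Let $\Omega\subset\mathbb R^N$, $N\ge2$, be nonempty, bounded and open, and let $\phi$ satisfy* (1.1). *The following are equivalent.*

(a) *$\phi$ satisfies* (B).

(b) *Some measurable scheme converges strongly in $W^{1,1}(\Omega)$ to a solution, for all solvable data.*

(c) *Some measurable scheme converges in distributions to a solution, for all solvable data of the form $(f,z_1)$.*

(d) *The solvable data form a Borel set.*

**Proof** Theorem 2.1 and Remark 2.1 show that (a) implies (b). Clearly (b) implies (c), and (b) implies (d) by Lemma 1.4.

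Suppose (a) fails, and take $f_T$ from Theorem 2.3. By Lemma 1.5, the set of trees $T$ for which $(f_T,z_1)$ is solvable is not Borel. So (d) fails. If (c) held, Lemma 1.4 with parameter $T$ would show that this set is Borel. So (c) fails too. □

**Remark 2.3** The integrand $\phi(r)=\sqrt{1+r^2}-1$ of the prescribed mean curvature equation is covered by Theorem 2.2. Condition (B) fails whenever $\phi$ is affine on a half-line. Examples are $\phi(r)=r$ and the Huber integrand, for which $\phi'(r)=\min\{r,1\}$. The negative results concern zero points of $A$, that is, Sobolev solutions. They do not rule out the approximation of relaxed solutions in $BV$.

**Remark 2.4** When (B) fails, two further kinds of scheme are excluded.

First, let the iterates depend jointly measurably on the data and on a random seed. Apply Lemma 1.4 to the pairs consisting of a tree and a seed. By Fubini's theorem, the trees whose section of $\mathcal C$ has positive probability form a Borel set, and each of them has a branch. Hence for some solvable $(f_T,z_1)$ the scheme fails almost surely.

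Second, consider a deterministic scheme with arbitrary, possibly nonmeasurable, rules. Suppose that before each iterate it requests finitely many approximations of $f$, with positive accuracies in $E^*$ of its own choosing, and has no other access to $f$. By (2.8), a request about $f_T$ can be answered by $f_{T_m}$, where $T_m=\{s\in T:n(s)\le m\}$ and $m$ depends only on the accuracy. Each iterate is then a locally constant function of $T$, and Lemma 1.4 applies again.

The right-hand sides in Theorem 2.3 are distributions. For the 1-Laplacian a different choice of channels makes them almost Lipschitz.

**Theorem 2.5** *Let $\phi(r)=r$. There are functions $f_T$, $T\in\mathrm{Tr}$, supported in one compact subset of $\Omega$, with the following properties. The map $T\mapsto f_T$ is continuous into $C^{0,\gamma}(\overline\Omega)$ for every $0<\gamma<1$, and the problem*

$$-\operatorname{div}\frac{\nabla u}{|\nabla u|}=f_T,\qquad u\in z_1+W_0^{1,1}(\Omega),$$

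*understood as in* (1.2), *is solvable if and only if $T$ has a branch. Consequently, every measurable scheme fails to converge in distributions to a solution for some solvable problem of this family.*

**Proof** Step 1. A model neck.

Put $\rho(0)=0$, $\rho(Y)=1$ for $|Y|\ge1$, and

$$\rho(Y)=\Big[1+\exp\Big(\frac1{|Y|}-\frac1{1-|Y|}\Big)\Big]^{-1},\qquad 0<|Y|<1.$$

Then $\rho$ is smooth. Let $\chi=\rho(1-\rho)$. The quotients $\rho'/\chi$ and $\rho''/\chi$ grow at most polynomially near $Y=0,\pm1$, while $\chi$ decays exponentially there. Hence

$$|\rho'|+|\rho''|\le M_\gamma\chi^\gamma\qquad(0<\gamma<1). \tag{2.9}$$

Where $\chi(Y)>0$, define

$$\Theta(X,Y)=\operatorname{sgn}X\cdot\min\Big\{\frac{|X|}{\rho(Y)},\ \frac{(1-|X|)_+}{1-\rho(Y)}\Big\},$$

and put $\Theta=0$ elsewhere. Then $|\Theta|\le1$. Where $\chi>0$, the function $\Theta$ is locally Lipschitz, $|\nabla\Theta|\le M/\chi$, and direct differentiation gives

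$$\Theta_Y+\rho'\Theta\,\Theta_X=0\quad\text{a.e.} \tag{2.10}$$

Since $\chi$ is Lipschitz, the values of $\Theta$ at a point $(X,Y)$ with $\chi(Y)>0$ and at any point at distance $\delta$ from it differ by at most

$$M'\min\{1,\delta/\chi(Y)\}\le M'(\delta/\chi(Y))^\gamma.$$

Together with (2.9), this shows that $\rho'\Theta$ and $\rho''\Theta$ belong to $C^{0,\gamma}(\mathbb R^2)$ for every $\gamma<1$. Both vanish outside $(-1,1)^2$.

Step 2. A unit field with Hölder continuous divergence.

For $|s|=k$, the coordinates $X=(x-c_s)/\ell_s$ and $Y=2^{k+2}y-3$ map $R_s$ onto $(-1,1)^2$. In these coordinates put

$$b_s=2^{k+2}\ell_s\,\rho'\Theta,\qquad a_s=4^{k+2}\ell_s\,\rho''\Theta,\qquad \nu_s=\frac{(1,-b_s)}{\sqrt{1+b_s^2}}.$$

By (2.10), $\partial_yb_s+b_s\partial_xb_s=a_s$. Hence

$$\operatorname{div}\nu_s=-a_s(1+b_s^2)^{-3/2}$$

away from the three lines $Y=0,\pm1$. Since $\nu_s$ is continuous across these lines, the identity holds in distributions on the whole plane.

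The $C^{0,\gamma}$ norms of $b_s$ and $a_s$ are at most $M'_\gamma4^{|s|}\ell_s^{1-\gamma}$. These bounds are summable, because $\ell_s\le2^{-n(s)^2}$ and $|s|\le n(s)$. So $b=\sum_sb_s$ and $a=\sum_sa_s$ belong to every $C^{0,\gamma}$.

The rectangles $R_s$ are disjoint. Hence the unit field $\nu=(1,-b)/\sqrt{1+b^2}$ equals the uniformly convergent sum $\mathbf e+\sum_s(\nu_s-\mathbf e)$, and

$$\operatorname{div}\nu=-a(1+b^2)^{-3/2}\in C^{0,\gamma}(\mathbb R^2).$$

Step 3. The functions $f_T$.

Let $O=\big((-1,1)\times(0,1)\big)\setminus\overline{\bigcup_sR_s}$. Choose a smooth function $\omega:\mathbb R^2\to[0,1/2]$ that is positive exactly on $O$. For $s\ne\emptyset$, choose a smooth $\omega_s\ge0$ that is positive exactly on $R_s$, with $\|\omega_s\|_{C^2}\le\varepsilon_s$. For $y>0$ put

$$\omega_T=\omega+\sum_{s\notin T}\omega_s,\qquad \Sigma_T=(1-\omega_T)\nu,$$

and reflect. Before reflection, $\omega_T$, $\nabla\omega_T$, $a$ and $b$ all vanish for $y\le0$. So the reflected field and its divergence are Hölder continuous of every order $\gamma<1$. Minus the divergence of the lift is

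$$f_T=-\Big(\operatorname{div}\Sigma_T+\frac{N-2}{y+3}(\Sigma_T)_2\Big)\circ\pi .$$

It is supported in $\pi^{-1}(Q)$. The map $T\mapsto\omega_T$ is continuous into $C^2$, so $T\mapsto f_T$ is continuous into $C^{0,\gamma}$.

Step 4. The hypotheses of Lemma 2.2 hold.

Here $\beta(\lambda)=0$ for all $\lambda<1$. So the integral in (iii) is zero.

Since $c_{si}$ converges as $i\to\infty$, induction on $k$ shows that the boundary of $\bigcup_{|s|=k}I_s$ is countable. Thus $O$ and the rectangles $R_s$ cover almost all of $(-1,1)\times(0,1)$, and (ii) follows.

Given $\alpha$ and $k\ge0$, let $s=\alpha|k$ and $t=\alpha|(k+1)$. On $(-1,1)\times\Delta_k$, in the coordinates of $R_s$, define

$$U_\alpha=\begin{cases}\kappa\big(X/\rho(Y)\big),&0<Y<1,\\[2pt]
\kappa\big((c_s-c_t+\ell_sX/\rho(Y))/\ell_t\big),&-1<Y<0.\end{cases}$$

Reflect, and put $U_\alpha=x$ outside $[-1,1]^2$.

At the top of the strip this function is $\kappa((x-c_s)/\ell_s)$, and at the bottom it is $\kappa((x-c_t)/\ell_t)$. So consecutive pieces match. Thus $U_\alpha$ is locally Lipschitz except at the centres of the rectangles $R_{\alpha|k}$, their mirror images, and the limit of these points.

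In $(-1,1)\times\Delta_k$, the gradient of $U_\alpha$ vanishes a.e. outside $\{|X|<\rho(Y)\}\subset R_s$. On that set it is a nonnegative multiple of $(1,-b)$. On almost every horizontal section, therefore,

$$\int_{-1}^1|\nabla U_\alpha|\,dx\le2\sqrt{1+\|b\|_\infty^2}.$$

Hence $U_\alpha\in W^{1,1}_{\rm loc}$. Finally, $D(\nabla U_\alpha,\Sigma_T)=\omega_T|\nabla U_\alpha|$. On $R_s$ the function $\omega_T$ is zero if $s\in T$, and is at most $\varepsilon_s$ otherwise. This proves (i).

Lemma 2.2 gives the criterion for solvability. The last assertion follows from Lemmas 1.4 and 1.5. □

The theory in [1] starts from the surjectivity of the duality mapping $J$. The range of $J$ is the set of norm-attaining functionals, and the preceding construction shows what happens to this set at $p=1$.

**Corollary 2.1** *For $E=W_0^{1,1}(\Omega)$, $N\ge2$, with the norm $\int_\Omega|\nabla v|$, the range of $J$ is not Borel in the norm topology of $E^*$.*

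**Proof** Let $U_0=1+\kappa(\min\{x,\,10-x,\,5-y\})$. Its lift has compact support in $\Omega$, and $U_0=1+x$ on $Q$. Keep the field $\Sigma_T$ of Theorem 2.5 on $Q$, and replace it by $\nabla U_0$ outside $Q$. Let $\tilde\sigma_T$ be the lift, and let $\tilde f_T=-\operatorname{div}\tilde\sigma_T$. Then $\|\tilde f_T\|\le1$, and $T\mapsto\tilde f_T$ is norm-continuous.

Test $\tilde f_T$ with the lifts of $U_0+U_\alpha-x$, whose norms are bounded away from zero. The estimate in Step 4 above shows that $\|\tilde f_T\|=1$, and that the norm is attained if $T$ has a branch.

Conversely, suppose $\langle u,\tilde f_T\rangle=\|u\|>0$. Then $\nabla u=|\nabla u|\tilde\sigma_T$, and $\nabla u=0$ wherever $|\tilde\sigma_T|<1$. Extend $u$ by zero and form its spherical mean $U$ as in Lemma 2.2. Its gradient is the planar field multiplied by the mean of $|\nabla u|$. In particular $U\ne0$.

The function $U$ vanishes for $x<-1$ and for $x>11$. As a function of $x$, it is nondecreasing for $x<1$, constant for $1<x<9$, and nonincreasing for $x>9$. On the strip $1<x<9$ it equals a constant $m$ for $y<4$, and it is nonincreasing in $y$. Thus $0\le U\le m$, and so $m>0$.

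Step 2 of Lemma 2.2 now gives numbers $m_s$ with $m_\emptyset=m$, $m_s=\sum_im_{si}$, and $m_s=0$ for $s\notin T$. Following nonzero values of $m_s$ yields a branch. So $\tilde f_T$ attains its norm exactly when $T$ has a branch, and Lemma 1.5 applies. □

**Remark 2.5** We leave two questions open. The first is whether Theorem 2.5 holds with Lipschitz right-hand sides. In the plane our level curves have curvature prescribed by $f_T$ and touch at the necks, which is impossible for Lipschitz $f_T$. The second is for which $\phi$ satisfying (B), other than the strictly convex ones, the exact optimal values in (2.1) can be avoided.
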